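# Second-Order Optimal Dynamic Matching for Real-Time Ride Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ride-sharing model of Özkan and Ward, a platform offers impatient drivers to customers who may refuse them, and all rates vary with time. A continuous linear program (CLP) with value $V$ is known to give the optimal reward in a market of size $n$ up to $o(n)$. We prove that the optimal expected reward is $nV-c^*\sqrt n+o(\sqrt n)$, give a min–max formula for $c^*$, and construct periodic-review policies that attain this expansion. We assume that the scaled rates are bounded and measurable, and that they and the initial queues are within $o(n^{-1/2})$ of their limits. The CLP may be degenerate and may have many solutions. We give a deterministic condition on its dual prices that is necessary and sufficient for $c^*=0$. We also exhibit a four-area market with unequal matching weights in which every policy whose queue lengths have a nonrandom fluid limit falls short of the optimum by at least a constant times $\sqrt n$.

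**Keywords:** ride sharing • dynamic matching • second-order optimality • continuous linear program • dual prices

## 1. Introduction

We study the two-sided matching system that Özkan and Ward (2020) introduced as a model of ride sharing. Drivers enter the areas of a city at random and leave if they wait too long. A customer is offered at most one driver on arrival, and accepts with a probability that depends on where that driver is. All rates change over time. The platform wants to maximize the weighted number of matchings in a finite horizon.

The main result of Özkan and Ward is that a CLP bounds the fluid-scaled reward of every policy, and that randomizing according to a CLP solution comes arbitrarily close to this bound when the weights are equal. In a market of size $n$, this determines the optimum up to $o(n)$. It does not say how much of the remaining loss is forced by randomness and how much is caused by the policy.

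The following situation shows why that question is delicate. Two districts will each face a rush of customers, and the platform can choose which one receives the drivers whom customers often refuse. Suppose both choices are optimal for the CLP. They are still different, because the district with those drivers needs a less predictable number of offers to use up its supply. Which district can better absorb that uncertainty depends on whether the supply observed so far is slightly above or slightly below its mean. A fluctuation of order $\sqrt n$ should therefore decide the allocation of order $n$ drivers.

### 1.1. Contributions of this Paper

Our results concern expected reward. They hold for bounded measurable rates whose scaled versions converge faster than $n^{-1/2}$ (Assumption 1). We need no uniqueness, nondegeneracy, or smoothness condition.

**The Exact Second-Order Term.** We lower the CLP bound from $nV$ to $nV-c^*\sqrt n+o(\sqrt n)$ (Theorem 1) and construct policies that attain the new bound for arbitrary nonnegative weights (Theorem 2 and Corollary 1). The constant $c^*$ is a minimum over adaptive choices among CLP solutions, of a maximum over random dual solutions (Proposition 1). The outer minimum is understood as an infimum.

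**A Criterion for Tightness of the CLP Bound.** We show that $c^*=0$ if and only if a deterministic condition on the dual prices holds (Theorem 3). If the rates are constant, every area has positive supply, and the system starts empty, the condition says that the static dual solution is unique. With time-varying rates, uniqueness is not sufficient.

**The Cost of Tracking a Fluid Path.** In an explicit instance with unequal weights, no policy with a nonrandom fluid limit is optimal to within $o(\sqrt n)$ (Theorem 4). This covers the randomized policy of Özkan and Ward and every state-dependent correction that stays close to one CLP solution.

Section 2 describes the model, Section 3 gives the expansion, Section 4 gives the criterion, and Section 5 presents the instance. Section 6 lists what remains open. The proofs are in the appendices.

### 1.2. Literature Review

We know of no earlier determination of the second-order term in the model of Özkan and Ward (2020). Losses of order $\sqrt n$ for static fluid policies go back to Gallego and van Ryzin (1994). In network revenue management with constant rates, Jasin and Kumar (2012) obtain bounded loss under nondegeneracy, and Bumpensanti and Wang (2020) show that the fluid bound can be off by order $\sqrt n$ without it. Chen and Wang (2025) examine the role of dual uniqueness in online linear programming. Recent work on matching with abandonment, such as He et al. (2026) and Arnosti et al. (2026), concerns long-run performance in stationary models.

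The closest result is that of Yan et al. (2024) for finite-horizon restless bandits in discrete time. Assuming that the fluid linear program has a unique solution, they solve a Gaussian stochastic program around it and obtain a policy with polylogarithmic total loss relative to the optimum. Their remainder is much smaller than ours. We work in continuous time with measurable data and without uniqueness, and Theorem 4 shows that fixing the fluid solution first can fail in our model.

Čudina and Ramanan (2011) formulate second-order optimality for time-inhomogeneous networks and analyze examples. Atar et al. (2022a, b) show that multiple solutions of a static program make the variance a control, and prove that switching among them is asymptotically optimal in a simple parallel server system with constant rates. Theorem 4 is a finite-horizon counterpart of their observation.

We also borrow several ideas. Martingale shadow prices appear in Akan and Ata (2009) and Ata and Akan (2015). Min–max formulas over primal and dual solution sets are familiar from static perturbation theory (Shapiro 1991). Discrete review follows Harrison (1998), and the view of a system as independent noises run on separate clocks follows Kurtz (1980). Our main technical step, Lemma B.2, converts any nearly fluid-optimal control into an exactly fluid-optimal one without anticipation and at negligible second-order cost.

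### 1.3. Notation and Terminology

We write $(z)_+=\max\{z,0\}$ and $(z)_-=\max\{-z,0\}$. The maximum norm of a vector is $|\cdot|$, and the supremum norm of a path is $\|\cdot\|$. For a vector of paths $y$ and a vector of measures $\eta$, let $\langle y,\eta\rangle=\sum_i\int y_i\,d\eta_i$. The quadratic variation of a continuous martingale $M$ is $\langle M\rangle$. Filtrations satisfy the usual conditions. The constant $C$ may change from line to line and depends only on the model data and the penalty $K$ of Section 3.2.

## 2. The Ride-Sharing Model

The areas are $\mathcal N=\{1,\dots,N\}$, the customer types are $\mathcal J=\{1,\dots,J\}$, and the horizon is $[0,T]$. In the $n$th system, drivers arrive at area $i$ as a Poisson process with rate $\lambda_i^n(t)$, and each waiting driver leaves at rate $\theta_i^n(t)$. Type $j$ customers arrive as a Poisson process with rate $\mu_j^n(t)$. A type $j$ customer who is offered a driver from area $i$ accepts with probability $\bar F_{ij}(t)$, where $\bar F_{ij}$ is Borel. The platform then earns $w_{ij}\ge0$. Otherwise the customer is lost and the driver stays.

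Let $A_i$ count driver arrivals, $R_i$ abandonments, and $D_{ij}$ matchings. The number of drivers in area $i$ is
$$Q_i(t)=Q_i^n(0)+A_i(t)-R_i(t)-\sum_jD_{ij}(t).$$

### 2.1. Admissible Policies

Let $X=\{x\in\mathbb R_+^{N\times J}:\sum_ix_{ij}\le1\text{ for all }j\}$.

**Definition 1 (Admissible Policy).** An admissible policy $\pi$ is a predictable $X$-valued process $x$ such that $x_{ij}(t)=0$ whenever $Q_i(t-)=0$. A type $j$ customer who arrives at time $t$ is offered a driver from area $i$ with probability $x_{ij}(t)$. The filtration may be any one in which $A_i$, $R_i$, and $D_{ij}$ have no common jumps and have intensities $\lambda_i^n$, $\theta_i^nQ_i(t-)$, and $\mu_j^n\bar F_{ij}x_{ij}$.

A decision based on independent randomization, the strict past, and the current arrival time is the value of a predictable process at that time. Hence Definition 1 includes the policies of Özkan and Ward. We set
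$$V^n(\pi)=\mathbf E\sum_{i,j}w_{ij}D_{ij}(T),\qquad V^n=\sup_\pi V^n(\pi).$$

## 3. A Second-Order Optimal Matching Policy

### 3.1. A Large Matching Market

**Assumption 1 (Large Market).** *The functions $\lambda_i^n/n$, $\mu_j^n/n$, and $\theta_i^n$ are nonnegative, Borel, and bounded uniformly in $n$. The initial queues are nonrandom. There are $q^0\in\mathbb R_+^N$ and bounded nonnegative Borel functions $\lambda,\mu,\theta$ such that*
$$\delta_n:=|Q^n(0)/n-q^0|+\int_0^T\big(|\lambda^n/n-\lambda|+|\mu^n/n-\mu|+|\theta^n-\theta|\big)\,dt=o(n^{-1/2}).$$

We assume this throughout. Özkan and Ward require no rate of convergence. Some rate is needed here, because an $o(n)$ change in supply can exceed any term of order $\sqrt n$.

Put $a_{ij}=\mu_j\bar F_{ij}$, $\Lambda_i(t)=\int_0^t\lambda_i$, $\beta_i(t)=\exp\int_0^t\theta_i$, and $\bar w=\max w_{ij}$. Let $\mathcal X$ be the set of measurable maps $[0,T]\to X$, modulo null sets. With the weak $L^2$ topology it is compact, convex, and metrizable. A random element of $\mathcal X$ is *adapted* if its restriction to $[0,t]$ is $\mathcal F_t$-measurable for all $t$. It then has a predictable version. For $x\in\mathcal X$, define
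$$y_i^x(t)=q_i^0+\int_0^t\beta_i\Big(\lambda_i-\sum_ja_{ij}x_{ij}\Big)ds,\qquad q_i^x=\frac{y_i^x}{\beta_i},\qquad r(x)=\sum_{i,j}w_{ij}\int_0^Ta_{ij}x_{ij}\,ds.$$
The path $q^x$ solves the fluid queue equation, so the CLP of Özkan and Ward is
$$V=\max\{r(x):x\in\mathcal X,\ q^x\ge0\}.\tag{1}$$
The maps $x\mapsto r(x)$ and $x\mapsto y^x$ are affine and continuous, and $x=0$ is feasible. Thus the optimal set $\mathcal X^*$ is nonempty, compact, and convex. We measure a policy by its scaled gap
$$g^n(\pi)=\frac{nV-V^n(\pi)}{\sqrt n}.$$

### 3.2. A Second-Order Upper Bound

Each area has a stream of arrivals and a stream of departures. We index the streams by $\alpha\in\mathcal A=\mathcal N\times\{\mathrm{in},\mathrm{out}\}$. Their *fluid clocks* are their cumulative flows,
$$\tau^x_{i,\mathrm{in}}=\Lambda_i,\qquad \tau^x_{i,\mathrm{out}}=q_i^0+\Lambda_i-q_i^x=\int_0^\cdot\Big(\theta_iq_i^x+\sum_ja_{ij}x_{ij}\Big)ds,$$
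and we put $v_i^x=\tau^x_{i,\mathrm{in}}+\tau^x_{i,\mathrm{out}}$. For a path $z=(z_\alpha)$ with $z(0)=0$, let
$$(\mathcal Gz)_i(t)=\int_0^t\beta_i\,d(z_{i,\mathrm{in}}-z_{i,\mathrm{out}}).$$
The integral is defined by integration by parts, so $\|\mathcal Gz\|\le C\|z\|$. Fix $K>\bar w$ and define the *penalized loss*
$$\ell(x,z)=V-r(x)+K\sum_i\sup_{t\le T}\big(y_i^x(t)+(\mathcal Gz)_i(t)\big)_-.\tag{2}$$
It is jointly convex and is $C$-Lipschitz in $z$.

**Lemma 1.** *For $x\in\mathcal X$ we have $\ell(x,0)\ge0$, with equality if and only if $x\in\mathcal X^*$.*

**Definition 2 (Base Plan).** A base plan $\mathfrak b$ consists of a filtered probability space, an adapted $\mathcal X^*$-valued process $x^0$, and orthogonal continuous martingales $Z_\alpha$ with $Z_\alpha(0)=0$ and $\langle Z_\alpha\rangle=\tau_\alpha^{x^0}$. Its cost is
$$c(\mathfrak b)=\inf_{\varepsilon>0}\ \inf_{x\text{ adapted}}\ \varepsilon^{-1}\mathbf E\,\ell(x,\varepsilon Z).\tag{3}$$
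We define $c^*=\inf_{\mathfrak b}c(\mathfrak b)$.

A base plan is optimal for the CLP on every sample path. Which solution it follows may depend on the noise, and that choice sets the variance of future noise.

**Theorem 1.** *Every sequence of admissible policies satisfies $\liminf_{n\to\infty}g^n(\pi^n)\ge c^*$.*

The proof is in Appendix C. The cost (3) also has a description in terms of prices. Let
$$H(t,p)=\sum_j\max_i\big(a_{ij}(t)(w_{ij}-p_i)\big)_+,$$
which is convex in $p$. Given a base plan, let $\mathcal E$ be the set of vectors $\eta$ of random nonnegative measures on $[0,T]$, each of mass at most $K$. They need not be adapted. For $\eta\in\mathcal E$, define the price process and the dual objective by
$$P_i(t)=\beta_i(t)\,\mathbf E\big[\eta_i((t,T])\mid\mathcal F_t\big],\qquad \mathcal D(\eta)=\mathbf E\Big[\sum_iq_i^0\eta_i([0,T])+\int_0^T\big(\lambda\cdot P+H(t,P)\big)dt\Big].$$
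We use the right-continuous version of the supermartingale $P_i/\beta_i$.

**Proposition 1.** *We have $\mathcal D\ge V$ on $\mathcal E$, and*
$$c(\mathfrak b)=\max\big\{-\mathbf E\langle\mathcal GZ,\eta\rangle:\ \eta\in\mathcal E,\ \mathcal D(\eta)=V\big\}\ge0.\tag{4}$$

The proof is in Appendix D. In words, the cost measures how strongly prices can move against the supply noise while remaining optimal for the dual of the CLP.

### 3.3. A Periodic-Review Policy

Put $\bar q=1+\max_i(q_i^0+\Lambda_i(T))$. Fix $C_0>0$ that bounds $\lambda_i^n/n$, $\theta_i^n\bar q+\sum_j\mu_j^n/n$, and the corresponding limiting functions. Then $\tau^x$ is $C_0$-Lipschitz for $x\in\mathcal X^*$. For an integer $m\ge1$, let
$$t_k=kT/m,\qquad h=C_0T/m.$$
For an array $\zeta=(\zeta_{\alpha,l})_{\alpha\in\mathcal A,\,1\le l\le m}$, let $W^\zeta_\alpha$ be the piecewise linear path on $[0,mh]$ that starts at zero and has increment $\zeta_{\alpha,l}$ over the *block* $((l-1)h,lh]$. Compositions with clocks are taken coordinate by coordinate.

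**Definition 3 (Review Plan).** A review plan $\mathfrak r$ consists of $m$, a number $\varepsilon>0$, and a Borel rule that turns a seed $U\in[0,1]$ and an array $\zeta$ into $x^0\in\mathcal X^*$ and $x^1\in\mathcal X$. At step $k=0,\dots,m-1$, the rule fixes both controls on $(t_k,t_{k+1}]$. It may read only $U$ and the entries $\zeta_{\alpha,l}$ with $(l+1)h\le\tau_\alpha^{x^0}(t_k)$. Its cost is
$$\hat c(\mathfrak r)=\varepsilon^{-1}\mathbf E\,\ell\big(x^1,\varepsilon W^\zeta\circ\tau^{x^0}\big),$$
where $U$ is uniform and the entries of $\zeta$ are $N(0,h)$, all independent.

A review plan does not depend on $n$. In the $n$th system, the two streams of area $i$ are $A_i$ and $R_i+\sum_jD_{ij}$. The *clock* $\tau_\alpha$ of a stream is its cumulative intensity divided by $n$, which the platform can compute.

**Definition 4 (Review Policy).** Let $n\ge\varepsilon^{-2}$ and $\gamma=1/(\varepsilon\sqrt n)$. The policy $\pi(\mathfrak r)$ operates as follows.

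1. It counts the events of stream $\alpha$ while $\tau_\alpha$ crosses block $l$. It converts this count to $\zeta_{\alpha,l}$ by the randomized quantile map from the Poisson$(nh)$ law to $N(0,h)$. If an entry becomes readable before its block is complete, the entry is set to zero permanently.
2. It runs the plan on these entries and an independent seed, and forms $x^\gamma=(1-\gamma)x^0+\gamma x^1$.
3. It uses the offer probabilities $x_{ij}(t)=x^\gamma_{ij}(t)\mathbb I(Q_i(t-)>0)$.

**Theorem 2.** *For every $\delta>0$ there is a review plan $\mathfrak r$ such that $\limsup_{n\to\infty}g^n(\pi(\mathfrak r))\le c^*+\delta$. Moreover, under the policy of any review plan, $n^{-1}\sum_{i,j}w_{ij}D_{ij}(T)\to V$ almost surely, however the systems are coupled.*

The proof is in Appendix C. Theorems 1 and 2, with a diagonal choice of plans, give our main result.

**Corollary 1.** *We have*
$$V^n=nV-c^*\sqrt n+o(\sqrt n).$$
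*In particular, $c^*$ does not depend on $K$. There are review plans $\mathfrak r_n$ with $V^n-V^n(\pi(\mathfrak r_n))=o(\sqrt n)$.*

Take a nonrandom $x^0=x\in\mathcal X^*$ in (3), use the reflection principle, and let $K\downarrow\bar w$. This gives
$$c^*\le\bar w\sqrt{2/\pi}\,\sum_i\Big(\int_0^T\beta_i^2\,dv_i^x\Big)^{1/2}.\tag{5}$$

**Example 1.** Let $N=J=1$, $\lambda=\mu=\bar F=w=1$, and $\theta=q^0=0$. Under every base plan, $\mathcal GZ$ is a Brownian motion with variance $2t$. A unit mass at its minimizer has $\mathcal D=T=V$. By (4) and (5), $c^*=2\sqrt{T/\pi}$, so (5) is sharp.

## 4. When the CLP Bound Is Tight to Second Order

A *price path* on $[t_0,T)$ is a function $p$ with values in $\mathbb R_+^N$ such that each $p_i/\beta_i$ is nonincreasing and right continuous. The dual of (1) is
$$V=\min_p\Big\{q^0\cdot p(0)+\int_0^T\big(\lambda\cdot p+H(t,p)\big)dt\Big\},\tag{6}$$
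where $p$ ranges over price paths on $[0,T)$. We verify (6) in Appendix D.

**Definition 5 (Split).** A split consists of a minimizer $p$ of (6), a time $t_0\in[0,T)$, and a function $u:[t_0,T)\to\mathbb R^N$ such that $p+u$ and $p-u$ are price paths on $[t_0,T)$ and
$$H(t,p+u)+H(t,p-u)=2H(t,p)\quad\text{for almost every }t>t_0.$$
Its *exposure* under $x\in\mathcal X^*$ is $\sum_i\int_{t_0}^Tu_i^2\,dv_i^x$.

A split lets the optimal price branch at time $t_0$ at no expected cost in the dual.

**Theorem 3.** *We have $V^n=nV-o(\sqrt n)$ if and only if there is an $x\in\mathcal X^*$ under which every split has zero exposure. Otherwise $c^*>0$.*

**Corollary 2.** *Suppose that $\lambda_i>0$ almost everywhere for all $i$.*

1. *We have $c^*=0$ if and only if every split has $u=0$ almost everywhere. This requires (6) to have a unique minimizer.*
2. *Suppose also that $q^0=0$ and that $\lambda$ and $(a_{ij})$ are constant in time. Then $c^*=0$ if and only if $\lambda\cdot p+H(p)$ has a unique minimizer over $\mathbb R_+^N$.*

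The proofs are in Appendix D. The next example, which is the two-class problem of Littlewood (1972), shows that dual uniqueness does not imply $c^*=0$ in general.

**Example 2.** Take one area with $q^0=3/2$, $\lambda=\theta=0$, and $\bar F=1$. Customers of weight 1 arrive at rate 1 on $[0,1]$, and customers of weight 2 arrive at rate 1 on $(1,2]$. The only minimizer of (6) is $p\equiv1$. However, $t_0=1$ and $u\equiv1$ define a split with exposure 1 under every CLP solution. Hence $c^*>0$.

## 5. Performance of Policies That Track a Fluid Path

We now make the situation from the introduction precise. Let $N=J=4$, $T=3$, $\theta=0$, and $q^0=0$. Drivers arrive at each area at rate 1 on $[0,1]$, and not afterward. The table gives the customer rates and the pairs $(\bar F_{ij},w_{ij})$. A dash means $(0,0)$.

| Type | Rate $\mu_j$ | Area 1 | Area 2 | Area 3 | Area 4 |
|---|---|---|---|---|---|
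| 1 | $1$ on $(1,2]$ | $(1,2)$ | – | $(1,3)$ | – |
| 2 | $1$ on $(1,2]$ | – | $(1,2)$ | – | $(1,4)$ |
| 3 | $3/2$ on $(2,3]$ | $(1,2)$ | $(1/2,4)$ | – | – |
| 4 | $3/2$ on $(2,3]$ | – | – | $(1,2)$ | $(1/2,4)$ |

Areas 1 and 2 form the first district, and areas 3 and 4 form the second. The matchings made on $(1,2]$ determine which district keeps more of the drivers who are often refused.

**Theorem 4.** *For this instance there is $\kappa>0$ with the following property. If $\pi^n$ are admissible policies under which $\|Q/n-q\|\to0$ in probability for some nonrandom path $q$, then*
$$\liminf_{n\to\infty}\frac{V^n-V^n(\pi^n)}{\sqrt n}\ge\kappa.$$

The proof is in Appendix E. By Theorem 2 of Özkan and Ward (2020), their randomized policy satisfies the hypothesis. Theorem 4 also shows that the infimum defining $c^*$ cannot be restricted to nonrandom $x^0$.

## 6. Concluding Remarks

The loss against the CLP bound has an exact square-root coefficient, and the splits of the dual solutions determine whether it vanishes. Attaining that coefficient can require an adaptive choice among CLP solutions.

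Our formula for $c^*$ is variational, and we give no efficient algorithm for computing it or a good review plan. We also give no rate for the $o(\sqrt n)$ remainder. Finally, like Özkan and Ward, we treat driver arrivals as exogenous. Extending the expansion to drivers who return after their trips remains open.

## Appendix A. Preliminary Results

### A.1. Proof of Lemma 1

Let $d_i=\sum_ja_{ij}x_{ij}$ and $I_i(t)=\sup_{s\le t}(y_i^x(s))_-$. Then $I_i(0)=0$, $I_i$ is Lipschitz, and $0\le\dot I_i\le\beta_id_i$ almost everywhere. Multiply row $i$ of $x$ by $1-\dot I_i/(\beta_id_i)$, with $0/0=0$, and call the result $x'$. Then $y^{x'}=y^x+I\ge0$, so $x'$ is feasible. Since $\beta_i\ge1$, we have $r(x)-r(x')\le\bar w\sum_iI_i(T)$. Therefore
$$\ell(x,0)\ge V-r(x')+(K-\bar w)\sum_iI_i(T)\ge0.$$
If $\ell(x,0)=0$, then $I=0$ and $r(x)=V$, so $x\in\mathcal X^*$. The converse is immediate. ∎

### A.2. The State Equation

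Fix an admissible policy $x$ in the $n$th system. Let $Z_\alpha$ be the counting process of stream $\alpha$ minus $n\tau_\alpha$, divided by $\sqrt n$. Then
$$Q_i/n=Q_i^n(0)/n+\tau_{i,\mathrm{in}}-\tau_{i,\mathrm{out}}+(Z_{i,\mathrm{in}}-Z_{i,\mathrm{out}})/\sqrt n.\tag{A.1}$$
Each stream of area $i$ has at most $Q_i^n(0)+A_i(T)$ events. The Burkholder–Davis–Gundy inequality therefore gives $\mathbf E\|Z\|^4\le C$.

Let $e_n=\delta_n(1+\sum_iA_i(T)/n)$. Its $L^4$ norm is $o(n^{-1/2})$. Applying the product rule to $\beta_iQ_i$ gives
$$\big\|\beta_iQ_i/n-y_i^x-(\mathcal GZ)_i/\sqrt n\big\|\le Ce_n.\tag{A.2}$$
By (A.1) and (A.2),
$$\|Q/n-q^x\|+\|\tau-\tau^x\|\le C\big(\|Z\|/\sqrt n+e_n\big).\tag{A.3}$$
Because $Q\ge0$, (A.2) also shows that $|\ell(x,Z/\sqrt n)-V+r(x)|\le Ce_n$. Compensating the matching processes, we obtain
$$g^n(\pi)=\sqrt n\,\mathbf E[V-r(x)]+o(1)=\sqrt n\,\mathbf E\,\ell(x,Z/\sqrt n)+o(1),\tag{A.4}$$
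uniformly over policies.

### A.3. Time Changes

Let $\tau_\alpha$, $\alpha\in\mathcal A$, be continuous, nondecreasing, adapted processes that start at zero. We call $(Z,\tau)$ a *noise of order $n$* if the $\sqrt nZ_\alpha+n\tau_\alpha$ are counting processes with compensators $n\tau_\alpha$ and no common jumps. We call it a *noise of order $\infty$* if the $Z_\alpha$ are orthogonal continuous martingales starting at zero with $\langle Z_\alpha\rangle=\tau_\alpha$.

A *standard process* of order $n$ has independent coordinates distributed as $(\Pi(nt)-nt)/\sqrt n$, where $\Pi$ is a unit Poisson process. For order $\infty$, the coordinates are independent Brownian motions.

We use the theorems of Meyer (1971) and Knight (1971). They state that if the clocks are defined on $\mathbb R_+$ and tend to infinity, then running each $Z_\alpha$ on the inverse of its clock yields a standard process of the same order.

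**Lemma A.1.** *On an extension of the probability space there is a standard process $W$ with $Z=W\circ\tau$. For each $t\le T$, the paths $W_\alpha(\cdot\wedge\tau_\alpha(t))$ are $\mathcal F_t$-measurable, and*
$$\big(W_\alpha(\tau_\alpha(t)+\cdot)-W_\alpha(\tau_\alpha(t))\big)_{\alpha\in\mathcal A}$$
*is a standard process independent of $\mathcal F_t$.*

**Proof.** Continue $Z$ after time $T$ with an independent standard process, and let the clocks run at unit speed. Apply the cited theorems to $Z$. Then apply them to $Z(t+\cdot)-Z(t)$ under $\mathbf P(\cdot\mid B)$ for each $B\in\mathcal F_t$ of positive probability. ∎

Let $\nu_n$ be the law of $W_\alpha(h)$, and let $\varrho_n(h)$ be its Wasserstein-1 distance from $N(0,h)$. Then $\varrho_\infty(h)=0$. For fixed $h$, the central limit theorem and the constant second moments give $\varrho_n(h)\to0$. The quantile coupling attains this distance.

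Let $\omega$ be the largest oscillation of a coordinate of $W$ over one of its first $m+1$ blocks. If $nh\ge1$, then $\mathbf EW_\alpha(h)^4\le4h^2$. Doob's inequality gives $\mathbf E\omega^4\le Cmh^2\le Ch$, and so
$$\mathbf E\omega\le Ch^{1/4}.\tag{A.5}$$

## Appendix B. Review Plans

In this appendix, $\mathcal S$ is either $\mathcal X^*$ or a nonempty set of the form $\{x\in\mathcal X^*:q^x=q\}$. It is compact and convex.

It is also closed under *splicing*. Suppose that $x,x'\in\mathcal S$ and $\tau^x(t)=\tau^{x'}(t)$, so that $q^x(t)=q^{x'}(t)$. The two controls that switch from one to the other at time $t$ are feasible, and their rewards add up to $2V$. Hence both belong to $\mathcal S$.

### B.1. Rounding Without Anticipation

Let $S=\{(\tau^x(t_1),\dots,\tau^x(t_m)):x\in\mathcal S\}$. This is a compact convex subset of $(\mathbb R^{\mathcal A})^m$.

**Lemma B.1.** *For each $m$ there are $\rho>0$ and a Borel map $\Psi:(\mathbb R^{\mathcal A})^m\to\mathcal S$ with two properties.*

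1. *The restriction of $\Psi(s)$ to $[0,t_k]$ depends only on $s_1,\dots,s_k$.*
2. *If $\operatorname{dist}(s,S)\le\rho$, then $|\tau^{\Psi(s)}(t_k)-s_k|\le h$ for all $k$.*

**Proof.** Choose $s^\circ$ in the relative interior of $S$, and let $E$ be the span of $S-s^\circ$. List the scalar coordinates in order of time. We define a linear map $L$ one coordinate at a time. If, on $E$, a coordinate is a linear function of the earlier ones, apply that function to the earlier outputs. Otherwise copy the input. By induction, $L$ is lower triangular, takes values in $E$, and is the identity on $E$.

Choose $\vartheta\in(0,1)$ with $\vartheta\operatorname{diam}S\le h/2$, and put
$$\Psi_0(s)=s^\circ+(1-\vartheta)L(s-s^\circ).$$
This continuous map takes values in the affine hull of $S$, and it sends $S$ to a compact subset of the relative interior. Hence there is $\rho>0$ such that $\Psi_0(s)\in S$ and $|\Psi_0(s)-s|\le h$ whenever $\operatorname{dist}(s,S)\le\rho$.

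For arbitrary $s$, choose $s'_1,\dots,s'_m$ successively. Among the values for which $(s'_1,\dots,s'_k)$ extends to a point of $S$, let $s'_k$ be the one nearest to $\Psi_0(s)_k$ in Euclidean distance. These choices are Borel, and $s'=\Psi_0(s)$ whenever $\Psi_0(s)\in S$.

A continuous surjection between compact metric spaces has a Borel right inverse. We can therefore select $x^{(k)}\in\mathcal S$, as a Borel function of $(s'_1,\dots,s'_k)$, with those clock values at $t_1,\dots,t_k$. Let $\Psi(s)=x^{(k)}$ on $(t_{k-1},t_k]$. Repeated splicing shows that $\Psi(s)\in\mathcal S$ and that $\tau^{\Psi(s)}(t_k)=s'_k$. ∎

### B.2. Extracting a Review Plan

**Lemma B.2.** *Fix $m$, and let $\rho$ be as in Lemma B.1. Let $(Z,\tau)$ be a noise of order $n\le\infty$ with $nh\ge1$ and $C_0$-Lipschitz clocks. Put $\Delta=\inf_{x'\in\mathcal S}\|\tau-\tau^{x'}\|$. For every adapted $x$ and every $\varepsilon>0$, there is a review plan with these $m$ and $\varepsilon$, and with $x^0\in\mathcal S$, such that*
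$$\hat c(\mathfrak r)\le\varepsilon^{-1}\mathbf E\,\ell(x,\varepsilon Z)+C\big(h^{1/4}+m\varrho_n(h)+\mathbf P(\Delta>\rho)^{1/2}\big).$$

It is essential that the error term does not depend on $\varepsilon$.

**Proof.** We describe the given control as a sequential sampling scheme, and then run that scheme on slightly delayed Gaussian data.

*Step 1: A sequential description.* Take $W$ from Lemma A.1, and let $\xi_{\alpha,l}$, $l\le m$, be its block increments. Put $s_k=\tau(t_k)$. For $1\le k\le m$, let the *output* $O_k$ consist of $s_k-s_{k-1}\in[0,h]^{\mathcal A}$ and the restriction of $x$ to $(t_{k-1},t_k]$. It takes values in a compact metric space. Define
$$L_\alpha(k)=\lceil s_{k,\alpha}/h\rceil+1\le m\quad(0\le k<m),\qquad L_\alpha(-1)=0,\qquad L_\alpha(m)=m.$$
For $k<m$, let the history $\mathcal H_k$ consist of $O_1,\dots,O_k$ and the $\xi_{\alpha,l}$ with $l\le L_\alpha(k)$.

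The integers $L_\alpha(k)$ are $\mathcal F_{t_k}$-measurable, and $hL_\alpha(k)\ge\tau_\alpha(t_{k+1})$. Apply Lemma A.1 at time $t_{k+1}$. It shows that, given $(\mathcal H_k,O_{k+1})$, the $\xi_{\alpha,l}$ with $l>L_\alpha(k)$ are independent with law $\nu_n$. The joint law of $(O,\xi)$ is therefore generated by the following steps, for $k=0,\dots,m$:

- Draw the $\xi_{\alpha,l}$ with $L_\alpha(k-1)<l\le L_\alpha(k)$ independently from $\nu_n$.
- If $k<m$, draw $O_{k+1}$ from a fixed regular conditional law given $\mathcal H_k$.

Let $\hat\tau$ be the linear interpolation of $s_0,\dots,s_m$. Then $\|\tau-\hat\tau\|\le h$, so $\|Z-W^\xi\circ\hat\tau\|\le C\omega$. By (A.5),
$$\varepsilon^{-1}\mathbf E\,\ell(x,\varepsilon W^\xi\circ\hat\tau)\le\varepsilon^{-1}\mathbf E\,\ell(x,\varepsilon Z)+Ch^{1/4}.\tag{B.1}$$
The left side depends only on the law of $(O,\xi)$.

*Step 2: The plan.* Split the seed $U$ into independent uniform variables, and run the steps above on a new space. Let $x^1$ be the control assembled from the outputs, and let $x^0=\Psi(s)$. At step $k$, the outputs $O_1,\dots,O_k$ are known, and hence so is $\tau^{x^0}(t_k)$.

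For $l>4$, let $\xi^\circ_{\alpha,l}$ be the image of $\zeta_{\alpha,l-4}$ under the quantile map from $N(0,h)$ to $\nu_n$. When $\xi_{\alpha,l}$ is required at a step $k<m$, use $\xi^\circ_{\alpha,l}$ if
$$l>4\quad\text{and}\quad(l-3)h\le\tau_\alpha^{x^0}(t_k).\tag{B.2}$$
Otherwise use a fresh draw from the seed. Draw the outputs with fresh parts of the seed as well. Step $m$ does not affect the controls. In it, we use $\xi^\circ_{\alpha,l}$ for $l>4$ and fresh draws for $l\le4$.

Condition (B.2) is the reading restriction of Definition 3, so this is a review plan. Each entry of $\zeta$ is used at most once, and the decision to use it depends only on earlier draws. By induction, the unused entries remain independent $N(0,h)$ variables given those draws. Thus $(O,\xi)$ has exactly the law described in Step 1, even though (B.2) may fail.

*Step 3: Comparing the noises.* Let $\Omega_0=\{\operatorname{dist}(s,S)\le\rho\}$. Since $s$ has its original law, $\mathbf P(\Omega_0^c)\le\mathbf P(\Delta>\rho)$. On $\Omega_0$, Lemma B.1 shows that for $k<m$ and $l\le L_\alpha(k)$,
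$$(l-3)h<s_{k,\alpha}-h\le\tau_\alpha^{x^0}(t_k).$$
Hence $\xi_{\alpha,l}=\xi^\circ_{\alpha,l}$ for all $l>4$. We also have $\|\hat\tau-\tau^{x^0}\|\le2h$ on $\Omega_0$. Comparing partial sums gives, on $\Omega_0$,
$$\|W^\xi\circ\hat\tau-W^\zeta\circ\tau^{x^0}\|\le C\big(|\xi|+|\zeta|\big)+\sum_\alpha\sum_{l>4}|\xi^\circ_{\alpha,l}-\zeta_{\alpha,l-4}|.$$
By (A.5), the right side has mean at most $C(h^{1/4}+m\varrho_n(h))$.

On $\Omega_0^c$, bound the left side by $\|W^\xi\|+\|W^\zeta\|$. By the Doob and Cauchy–Schwarz inequalities, this event contributes at most $C\,\mathbf P(\Omega_0^c)^{1/2}$. The map $z\mapsto\varepsilon^{-1}\ell(x^1,\varepsilon z)$ is $C$-Lipschitz for every $\varepsilon$. The lemma now follows from (B.1). ∎

### B.3. Running a Review Plan

**Lemma B.3.** *Let $\mathfrak r$ be a review plan with $x^0\in\mathcal S$.*

1. *There is a base plan with $x^0\in\mathcal S$ and $c(\mathfrak b)\le\hat c(\mathfrak r)+Ch^{1/4}$.*
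2. *We have $\limsup_ng^n(\pi(\mathfrak r))\le\hat c(\mathfrak r)+Ch^{1/4}$.*

**Proof.** *Part 1.* Take independent Brownian motions $B_\alpha$ and an $\mathcal F_0$-measurable seed. One period at a time, set
$$Z_\alpha=\int_0^\cdot(\dot\tau_\alpha^{x^0})^{1/2}\,dB_\alpha,$$
and give the plan the increment of $Z_\alpha$ accumulated while its clock crosses block $l$. Every readable entry has already been observed, so $x^0$ and $x^1$ are adapted. By Lemma A.1, $Z=W\circ\tau^{x^0}$, and the entries are the block increments of a Brownian motion $W$ independent of the seed. Since $\|Z-W^\zeta\circ\tau^{x^0}\|\le C\omega$, the claim follows from (A.5).

*Part 2.* Under the review policy, $y^x=y^{x^\gamma}+I$, where
$$I_i(t)=\int_0^t\beta_i\sum_ja_{ij}x^\gamma_{ij}\,\mathbb I(Q_i=0)\,ds.$$
The process $I_i$ is continuous and grows only when $Q_i=0$. Evaluating (A.2) at those times gives
$$I_i(T)\le\sup_t\big(y_i^{x^\gamma}+(\mathcal GZ)_i/\sqrt n\big)_-+Ce_n.\tag{B.3}$$
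Also, $r(x^\gamma)-r(x)\le\bar w\sum_iI_i(T)$. Now
$$(x^\gamma,Z/\sqrt n)=(1-\gamma)(x^0,0)+\gamma(x^1,\varepsilon Z),$$
and $\ell(x^0,0)=0$. Convexity therefore gives
$$V-r(x)\le\ell(x^\gamma,Z/\sqrt n)+Ce_n\le\frac{\ell(x^1,\varepsilon Z)}{\varepsilon\sqrt n}+Ce_n.\tag{B.4}$$

Since $y^{x^0}\ge0$, (B.3) implies $\|y^x-y^{x^0}\|\le C(\gamma+\|Z\|/\sqrt n+e_n)$. By (A.3), the event $\Omega_n=\{\|\tau-\tau^{x^0}\|\le h\}$ has probability tending to one.

Write $Z=W\circ\tau$ as in Lemma A.1, with the seed and the auxiliary uniform variables included in $\mathcal F_0$. Let $\xi$ be the block increments of $W$, and let $\zeta$ be their randomized quantile images. The array $\zeta$ has independent $N(0,h)$ entries, is independent of $U$, and satisfies $\mathbf E|\xi_{\alpha,l}-\zeta_{\alpha,l}|=\varrho_n(h)$.

On $\Omega_n$, every readable entry belongs to a completed block. By induction on the steps, the controls actually used then equal those that the plan produces from $(U,\zeta)$. On the same event,
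$$\|Z-W^\zeta\circ\tau^{x^0}\|\le C\omega+\sum_{\alpha,l}|\xi_{\alpha,l}-\zeta_{\alpha,l}|.$$
For fixed $\varepsilon$, the losses of the actual run and of the run on $(U,\zeta)$ are bounded in $L^2$. So $\Omega_n^c$ contributes $o(1)$ to their means, and
$$\varepsilon^{-1}\mathbf E\,\ell(x^1,\varepsilon Z)\le\hat c(\mathfrak r)+Ch^{1/4}+Cm\varrho_n(h)+o(1).$$
Combine this with (B.4) and (A.4). ∎

## Appendix C. Proofs of Theorems 1 and 2

Theorem 1 follows by applying the first statement below along a subsequence that attains the limit inferior. We use the second statement in Appendix E.

**Proposition C.1.** *Suppose that $g^n(\pi^n)\to g<\infty$ along a sequence of $n$. Then $g\ge c^*$. If also $\|Q/n-q\|\to0$ in probability for a nonrandom $q$, then $\mathcal S=\{x\in\mathcal X^*:q^x=q\}$ is nonempty, and $g\ge\inf\{c(\mathfrak b):x^0\in\mathcal S\}$.*

**Proof.** Let $x^n$ be the control and $(Z^n,\tau^n)$ the noise under $\pi^n$. By (A.4) and the Lipschitz property of $\ell$, we have $\mathbf E\,\ell(x^n,0)\to0$.

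For the first statement, let $\mathcal S=\mathcal X^*$ and $\phi(x)=\ell(x,0)$. For the second, let $\phi(x)=\ell(x,0)+\|q^x-q\|$. In both cases $\phi$ is continuous and nonnegative on the compact set $\mathcal X$, and its zero set is $\mathcal S$ by Lemma 1. Using (A.3) in the second case, we see that $\phi(x^n)\to0$ in probability. Hence $\mathcal S$ is nonempty and $\operatorname{dist}(x^n,\mathcal S)\to0$ in probability. By (A.3) and the uniform continuity of $x\mapsto\tau^x$,
$$\inf_{x'\in\mathcal S}\|\tau^n-\tau^{x'}\|\to0\quad\text{in probability}.\tag{C.1}$$

Stop $Z^n$ and $\tau^n$ when some $Q_i$ first exceeds $n\bar q$. Since $Q_i\le Q_i^n(0)+A_i(T)$, the probability that this happens tends to zero. The stopped pair is a noise of order $n$ with $C_0$-Lipschitz clocks, and it still satisfies (C.1). The moment bound on $Z^n$ shows that stopping changes it by $o(1)$ in expected supremum norm.

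Fix $m$. Apply Lemma B.2 to the stopped noise with $x=x^n$ and $\varepsilon=n^{-1/2}$, and then apply part 1 of Lemma B.3. Together with (A.4), this gives
$$\inf\{c(\mathfrak b):x^0\in\mathcal S\}\le g^n(\pi^n)+Ch^{1/4}+o(1).$$
Let $n\to\infty$ and then $m\to\infty$. ∎

**Proof of Theorem 2.** By Lemma 1, the expression in (3) is at least $-C\,\mathbf E\|Z\|$, so $c^*$ is finite. Choose a base plan, $\varepsilon$, and an adapted $x$ with $\varepsilon^{-1}\mathbf E\,\ell(x,\varepsilon Z)\le c^*+\delta/2$. Apply Lemma B.2 with $\mathcal S=\mathcal X^*$, noting that $\Delta=0$ and $\varrho_\infty=0$. Part 2 of Lemma B.3 gives
$$\limsup_ng^n(\pi(\mathfrak r))\le c^*+\delta/2+Ch^{1/4}.$$
Taking $m$ large proves the first statement.

For the second, fix a review plan. Inequality (B.4) bounds $V-r(x)$ from above. Lemma 1 and (A.2) give $V-r(x)\ge-C(\|Z\|/\sqrt n+e_n)$. Hence $V-r(x)$ has $L^4$ norm $O(n^{-1/2})$. By the Burkholder–Davis–Gundy inequality, so does $n^{-1}\sum w_{ij}D_{ij}(T)-r(x)$. The fourth moments are summable in $n$, and the Borel–Cantelli lemma applies. ∎

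## Appendix D. Proofs of the Price Results

### D.1. Proof of Proposition 1 and of (6)

For adapted $x$, Fubini's theorem and conditioning give
$$\mathbf E\big[r(x)+\langle y^x,\eta\rangle\big]=\mathbf E\Big[\sum_iq_i^0\eta_i([0,T])+\int_0^T\Big(\lambda\cdot P+\sum_{i,j}a_{ij}x_{ij}(w_{ij}-P_i)\Big)dt\Big].\tag{D.1}$$
The integrand has an adapted pointwise maximizer, so the supremum of (D.1) over $x$ is $\mathcal D(\eta)$. Taking $x\in\mathcal X^*$ shows that $\mathcal D(\eta)\ge V$. This does not use the bound on the masses.

The dual of $L^1(\Omega;C([0,T];\mathbb R^N))$ is the space of essentially bounded, weak-* measurable random vectors of signed measures. The set $\mathcal E$ is convex, bounded, and weak-* closed in it, and hence is compact. As a supremum of continuous functions, $\mathcal D$ is lower semicontinuous on $\mathcal E$.

Place mass $K$ at the first minimizer of $y_i^x+\varepsilon(\mathcal GZ)_i$ whenever the minimum is negative. This shows that
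$$\mathbf E\,\ell(x,\varepsilon Z)=\max_{\eta\in\mathcal E}\mathbf E\big[V-r(x)-\langle y^x+\varepsilon\mathcal GZ,\eta\rangle\big].$$
The expectation on the right is affine in $x$, and is affine and continuous in $\eta$. The minimax theorem (Fan 1953) permits exchanging an infimum over a convex set with a maximum over a compact convex set for such a function. Thus
$$\inf_x\varepsilon^{-1}\mathbf E\,\ell(x,\varepsilon Z)=\max_{\eta\in\mathcal E}\Big\{-\mathbf E\langle\mathcal GZ,\eta\rangle-\frac{\mathcal D(\eta)-V}{\varepsilon}\Big\}.$$
The functions in braces are upper semicontinuous and decrease as $\varepsilon\downarrow0$. By compactness, their maxima decrease to the maximum of their limit. The left side is at least $-C\,\mathbf E\|Z\|$. Hence some $\eta$ has $\mathcal D(\eta)=V$, and the equality in (4) holds.

A price path $p$ corresponds to the nonrandom measures $\eta^p$ on $(0,T]$ with $\eta_i^p((t,T])=p_i(t)/\beta_i(t)$. The objective of (6) is $\mathcal D(\eta^p)\ge V$. If $\mathcal D(\eta)=V$ and $p=\mathbf EP$, Jensen's inequality gives $\mathcal D(\eta^p)\le\mathcal D(\eta)$. Therefore (6) holds, $p$ is a minimizer, and
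$$\mathbf EH(t,P(t))=H(t,p(t))\quad\text{for almost every }t.\tag{D.2}$$
Finally, $\eta^p$ is feasible in (4) and has value zero. So $c(\mathfrak b)\ge0$. ∎

### D.2. Proof of Theorem 3

Write $M_i=Z_{i,\mathrm{in}}-Z_{i,\mathrm{out}}$. These martingales are orthogonal, and $\langle M_i\rangle=v_i^{x^0}$.

*Suppose that every $x\in\mathcal X^*$ gives positive exposure to some split.* The exposure of a fixed split is continuous in $x$. By compactness, there are finitely many splits and a $\kappa_0>0$ such that their average exposure is at least $\kappa_0$ throughout $\mathcal X^*$. Let $C_1$ bound their exposures. By Corollary 1, we may enlarge $K$ so that $K\ge2|p(0)|$ for each of them.

Fix a base plan. One of these splits, say $(p,t_0,u)$, has expected exposure at least $\kappa_0$ under $x^0$. For $t\ge t_0$, let
$$Y(t)=\sum_i\int_{t_0}^tu_i\,dM_i,$$
and let $\sigma$ be the first time that $|Y|=1$, or $T$ if there is none. Let $\eta^u$ be the vector of signed measures on $(t_0,T]$ with tails $u_i/\beta_i$. Define
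$$\eta=\eta^p-Y(\sigma)\eta^u.$$
On $(t_0,T]$ this is a mixture of the measures associated with $p+u$ and $p-u$. Its masses are at most $2|p(0)|$, so $\eta\in\mathcal E$.

The price process of $\eta$ equals $p(t)$ before $t_0$ and $p(t)-Y(t\wedge\sigma)u(t)$ afterward. A convex function that satisfies the midpoint equality on a segment is affine on that segment. Hence $\mathbf EH(t,P)=H(t,p)$ almost everywhere, and $\mathcal D(\eta)=V$.

Integration by parts shows that $\langle\mathcal GZ,\eta^u\rangle$ equals $Y(T)$ plus an $\mathcal F_{t_0}$-measurable variable. By (4),
$$c(\mathfrak b)\ge\mathbf E[Y(\sigma)Y(T)]=\mathbf EY(\sigma)^2.$$
Since $\langle Y\rangle(T)$ is the exposure,
$$\kappa_0\le\mathbf E\langle Y\rangle(\sigma)+C_1\mathbf P(\sigma<T)\le(1+C_1)\mathbf EY(\sigma)^2.$$
Thus $c^*\ge\kappa_0/(1+C_1)>0$.

*Suppose that every split has zero exposure under some $x\in\mathcal X^*$.* Take a base plan with the nonrandom control $x^0=x$. Let $\eta\in\mathcal E$ satisfy $\mathcal D(\eta)=V$, and put $p=\mathbf EP$. We show that $\mathbf E\langle\mathcal GZ,\eta\rangle=0$.

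Let $\chi$ be $\mathcal F_{t_0}$-measurable with $|\chi|\le1$ and $\mathbf E\chi=0$. Put $u(t)=\mathbf E[\chi P(t)]$ for $t\ge t_0$. Then
$$p_i(t)\pm u_i(t)=\beta_i(t)\,\mathbf E\big[(1\pm\chi)\eta_i((t,T])\big],$$
so $p\pm u$ are price paths. Jensen's inequality under the two measures $(1\pm\chi)\,d\mathbf P$, together with (D.2), gives
$$H(t,p+u)+H(t,p-u)\le2H(t,p).$$
Convexity gives the reverse inequality. Hence $(p,t_0,u)$ is a split, and $u_i(t)=0$ for $dv_i^x$-almost every $t>t_0$.

Fix $i$ and let $\Xi=(\mathcal GZ)_i$, which is a centered Gaussian martingale. Take for $\chi$ the truncation of $\Xi(t_0)/k$ to $[-1,1]$, for rational $t_0$ and integer $k\ge1$. Multiply by $k$, let $k\to\infty$, and use the $L^1$ continuity of $\Xi$. We obtain a set $\mathcal T\subset(0,T)$ of full $dv_i^x$ measure such that
$$\mathbf E[\Xi(s)P_i(t)]=0\quad\text{for all }t\in\mathcal T\text{ and }s\le t.$$

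The function $v_i^x$ is continuous. So there are partitions $0=s_0<s_1<\dots<s_k<T$ with $s_1,\dots,s_k\in\mathcal T$ whose largest $v_i^x$-increment, including the last one up to $T$, tends to zero. Along them, the step processes
$$\sum_{l=1}^k\big(\Xi(s_l)-\Xi(s_{l-1})\big)\mathbb I(t>s_l)$$
converge to $\Xi$ in expected supremum norm. The integral of each against $\eta_i$ has mean
$$\sum_{l=1}^k\mathbf E\big[(\Xi(s_l)-\Xi(s_{l-1}))P_i(s_l)\big]/\beta_i(s_l)=0.$$
Hence $\mathbf E\int\Xi\,d\eta_i=0$. By (4), $c(\mathfrak b)=0$, and so $c^*=0$. Corollary 1 completes the proof. ∎

### D.3. Proof of Corollary 2

Since $\dot v_i^x\ge\lambda_i>0$, a split has zero exposure exactly when $u=0$ almost everywhere. Two distinct minimizers of (6) give a nonzero split of their midpoint at $t_0=0$. This proves part 1.

For part 2, let $f(p)=\lambda\cdot p+H(p)$. It has a minimizer on $\mathbb R_+^N$ because $\lambda>0$. Nonnegative constants are price paths, so the minimizers of (6) are the price paths that minimize $f$ almost everywhere. If $f$ has two minimizers, part 1 gives $c^*>0$. If it has only one, then every split satisfies $f(p+u)+f(p-u)=2\min f$ almost everywhere, which forces $u=0$ almost everywhere. ∎

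## Appendix E. Proof of Theorem 4

*Step 1: The CLP.* Suppose that $P=(p_A,2p_A,p_B,2p_B)$ is a martingale with $p_A,p_B\in[0,2]$ and with $p_B(t)=p_A(t)+1$ for $t\le2$. On the three unit intervals, $\lambda\cdot P+H$ equals
$$3p_A+3p_B,\qquad4-3p_A,\qquad6-\tfrac32(p_A+p_B).$$
The dual objective of any such process is therefore $23/2$.

For $s\in[0,1]$, let $x^s$ be the control whose nonzero entries are
$$x_{11}=1-s,\quad x_{31}=s,\quad x_{22}=\tfrac14+\tfrac s2,\quad x_{42}=\tfrac34-\tfrac s2\quad\text{on }(1,2],$$
$$x_{13}=\tfrac{2s}3,\quad x_{23}=1-\tfrac{2s}3,\quad x_{34}=\tfrac{2(1-s)}3,\quad x_{44}=\tfrac{1+2s}3\quad\text{on }(2,3].$$
It is feasible and earns $23/2$. Hence $V=23/2$.

Apply complementary slackness in (D.1) with the constants $p_A=1/2$ and $p_B=3/2$. Every CLP solution must offer every customer a driver from one of the two listed areas, and must have $q(3)=0$. Consequently, every solution satisfies
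$$q(2)=\big(s,\ \tfrac34-\tfrac s2,\ 1-s,\ \tfrac14+\tfrac s2\big)\quad\text{for some }s\in[0,1].$$

*Step 2: The noise.* Fix a base plan, and let $s=q_1^{x^0}(2)$. Here $\mathcal GZ=M$. Put
$$M_A=M_1+2M_2,\qquad M_B=M_3+2M_4,\qquad Y=M_A+M_B.$$
The quadratic variation of $Y$ has rate 10 on $[0,1]$ and rate 5 on $(1,2]$, whatever the plan. So $Y(1)$ is $N(0,10)$, and $Y(2)-Y(1)$ is $N(0,5)$ and independent of $\mathcal F_1$.

Let $\Delta_A$ and $\Delta_B$ be the increments of $M_A$ and $M_B$ over $(2,3]$. Their quadratic variations over this interval are the $\mathcal F_2$-measurable quantities
$$\sigma_A^2=q_1(2)+4q_2(2)=3-s,\qquad\sigma_B^2=q_3(2)+4q_4(2)=2+s.$$
Given $\mathcal F_2$, each increment is therefore centered normal with the corresponding variance.

*Step 3: The cost of a plan.* With $G$ standard normal, define
$$f(y,s)=\min_{z\in\mathbb R}\big\{z+2\mathbf E(y-z+\sigma_AG)_-+2\mathbf E(z+\sigma_BG)_-\big\}.$$
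The objective is strictly convex and is at least $|z|-2|y|$. So the minimizer is unique and grows at most linearly in $|y|$. The function $f$ is Lipschitz in $(y,s)$. Let $z$ now denote the minimizer at $(Y(2),s)$.

Consider measures $\eta$ that put masses $(p_A,2p_A,p_B,2p_B)$ at time 3, where $p_A,p_B\in[0,2]$ are random and $\mathbf E[p_B-p_A\mid\mathcal F_2]=1$. By Step 1, they satisfy $\mathcal D(\eta)=V$. Since $\mathbf E[(p_B-p_A)(M_B(2)-z)]=-\mathbf Ez$,
$$-\mathbf E\langle M,\eta\rangle=\mathbf E\big[z-p_A(Y(2)-z+\Delta_A)-p_B(z+\Delta_B)\big]\le\mathbf Ef(Y(2),s).\tag{E.1}$$
Equality holds for $p_A=2\mathbb I(Y(2)-z+\Delta_A<0)$ and $p_B=2\mathbb I(z+\Delta_B<0)$. The first-order condition for $z$ says exactly that this choice has $\mathbf E[p_B-p_A\mid\mathcal F_2]=1$. By (4), every base plan satisfies
$$c(\mathfrak b)\ge\mathbf Ef(Y(2),s).\tag{E.2}$$

Now take the plan driven by Brownian motions, in their own filtration, that uses $x^s$ with $s=\mathsf s(Y(1))$ for a Borel function $\mathsf s:\mathbb R\to(0,1)$. We claim that (E.2) is an equality for this plan.

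Let $\mathcal D(\eta)=V$. We may assume that $\eta$ is $\mathcal F_3$-measurable. By (D.1), $\langle q^{x^0},\eta\rangle=0$, and $x^0$ maximizes the integrand almost everywhere. All queues are positive on $(0,3)$, so $\eta$ is carried by $\{0,3\}$. Mass at zero does not affect $\langle M,\eta\rangle$. The price process is a continuous martingale whose limit at time 3 is $\eta(\{3\})$.

All eight displayed entries of $x^s$ are positive. Hence $P_2=2P_1$, $P_4=2P_3$, and $P_1,P_3\in[0,2]$ on $(2,3)$, while $P_3=P_1+1$ on $(1,2)$. By continuity, the mass at time 3 has the form used in (E.1). This proves the claim.

*Step 4: Adapting helps.* Let $F(y,s)=\mathbf Ef(y+\sqrt5G,s)$, and let $s^*$ attain
$$c_1=\min_{s\in[0,1]}\mathbf EF(Y(1),s).$$
By (E.2), every base plan with a nonrandom queue path costs at least $c_1$. By the claim in Step 3,
$$c^*\le\mathbf EF\big(Y(1),\mathsf s(Y(1))\big)\tag{E.3}$$
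for every Borel $\mathsf s$ with values in $(0,1)$. Since $F$ is Lipschitz in $s$, (E.3) also holds for values in $[0,1]$.

The identity $t+2(t)_-=|t|$ gives
$$f(y,s)=\min_z\big\{\mathbf E|z+\sigma_BG|+2\mathbf E(y-z+\sigma_AG)_-\big\},$$
$$f(y,s)+y=\min_z\big\{\mathbf E|y-z+\sigma_AG|+2\mathbf E(z+\sigma_BG)_+\big\}.$$
In each line, the first term is smallest when its mean is zero. Taking $z=0$ in the first line and $z=y$ in the second, we find
$$\lim_{y\to\infty}f(y,s)=\sqrt{2(2+s)/\pi},\qquad\lim_{y\to-\infty}\big(f(y,s)+y\big)=\sqrt{2(3-s)/\pi}.$$
The differences $f(y,s)-f(y,s')$ are bounded. By dominated convergence, the differences $F(y,s)-F(y,s')$ have the same limits at $\pm\infty$.

If $s^*>0$, then $F(y,0)<F(y,s^*)$ for all large $y$. If $s^*=0$, then $F(y,1)<F(y,s^*)$ for all sufficiently negative $y$. In either case, changing $s^*$ on a half-line gives a function $\mathsf s$ for which the right side of (E.3) is strictly less than $c_1$. Hence $\kappa:=c_1-c^*>0$.

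For policies as in Theorem 4, the second statement of Proposition C.1 gives $\liminf_ng^n(\pi^n)\ge c_1$. By Corollary 1,
$$\frac{V^n-V^n(\pi^n)}{\sqrt n}=g^n(\pi^n)-c^*+o(1),$$
and the theorem follows. ∎
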